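# On the Storage Needed to Compete with Invariant-Subspace Deflation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Practical deflation methods are commonly judged by how close they come to GMRES with an exactly deflated invariant subspace (D-GMRES). We ask whether any other use of storage could do much better. The competitors are all randomized solvers that keep $S$ arbitrary bits about an $N\times N$ matrix and then use $T$ exact matrix-vector products per right-hand side. They must work for every matrix that is unitarily similar to a given one. Working memory and random numbers that do not depend on the matrix are free.

For every Hermitian spectrum and every $T$, we prove an explicit lower bound on $S$ in terms of the residual bounds of D-GMRES. For separated eigenvalues, it implies that D-GMRES with $O(\sqrt{ST}+T)$ eigenvectors reaches the square of the solver's tolerance in $2T+2$ steps, up to a factor polynomial in $N$ and the inverse separation. A weaker comparison holds for every diagonalizable matrix. For positive definite matrices that obey a Weyl bound in dimension $d$, the lower bound is attained up to a constant factor. The optimal number of products for tolerance $\varepsilon$ is $\Theta((N/\sqrt S)^{1/d}\log(1/\varepsilon))$, provided that $\varepsilon\le 1/(2N)$ and $C\log^2(1/\varepsilon)\le S\le N^2/C$ for a suitable constant $C$. This is the iteration bound of D-GMRES with $\sqrt S$ eigenvectors.

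## 1 Introduction

We study the repeated solution of

$$Ax=b, \tag{1}$$

for one nonsingular matrix $A\in\mathbb C^{N\times N}$ and many right-hand sides $b\in\mathbb C^N$. In this situation it pays to compute some information about $A$ in advance and to use it to accelerate a method such as GMRES [19].

In *deflation*, that information is a basis of an approximately $A$-invariant subspace, see [9, 14, 21, 22]. Yeung, Tang, and Vuik [25] observed that most analyses of such methods take the effectiveness of exact deflation for granted. They proved that GMRES with an exactly deflated invariant subspace, called D-GMRES, is never slower than GMRES, and they bounded its residuals in terms of the undeflated eigenvalues. This compares deflation with storing nothing. It leaves open whether exact deflation is the right target, since the storage could also hold a sparse or hierarchical approximate inverse, or the weights of a neural network.

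Answering this question requires lower bounds for all solvers. Such bounds are known when nothing is stored. The deterministic case is classical [16], and randomized solvers are treated in [3, 5, 8, 20] in terms of the condition number. Prescribed complex eigenvalues are treated in [4], using multiplicities that grow with the number of products. Concerning storage, the bits needed to encode a preconditioner that explicitly captures a leading eigenspace are counted in [17, App. C.7]. The bounds in [12] concern the working memory of convex optimization methods, which is a different resource. We know of no published bound that relates arbitrary stored information to the number of products on a prescribed spectrum.

Here, a solver may store any $S$ bits about $A$ and then use $T$ products with $A$ to reach a relative residual $\varepsilon$. It may know the spectrum exactly, but it must work on all unitarily similar matrices. Let $\rho_k(m)$ be the eigenvalue bound of [25] for step $m$ of D-GMRES, with the best choice of $k$ deflated eigenvalues. Our main result is that, for every Hermitian matrix and every integer $\ell\ge1$,

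$$S\;\ge\;\sum_{k=0}^{N-1}\log_2^+\frac{\rho_k\big(2\ell(T+1)\big)}{(2N\varepsilon^2)^{\ell}}, \tag{2}$$

where $\log^+=\max\{\log,0\}$. No relation between $N$, $T$, and the multiplicities is required. Thus, the upper bounds of [25] for one method yield lower bounds for all methods. The reason is that the success probabilities of any method on certain neighboring spectra are the values of a polynomial of low degree.

Conversely, the effect of $k$ deflation vectors can be obtained from $k^2$ stored numbers instead of $kN$. The two directions agree up to constant factors, in stated parameter ranges, for spectra of elliptic type and for intervals with small outliers.

The paper is organized as follows. Section 2 defines the solvers and recalls the required facts on D-GMRES. Section 3 describes deflation without stored vectors. The polynomial identity is proved in Section 4. In Section 5, we derive (2), compare general solvers with D-GMRES, and treat complex spectra. Section 6 contains the matching bounds, and Section 7 concludes.

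## 2 Problem Definition

All norms are 2-norms unless indicated otherwise. A *residual polynomial* is a polynomial $p$ with $p(0)=1$. A *standard Gaussian* vector or matrix has independent complex normal entries of mean zero and variance one. We take $0<\varepsilon<1$ and write $L\equiv\ln(1/\varepsilon)$.

Let the columns of $Z$ be a basis of an $A$-invariant subspace, and let $P\equiv I-AZ(Z^HAZ)^{-1}Z^H$. D-GMRES applies GMRES to $PAx=Pb$. Its residuals are denoted by $r_m^D$.

**Proposition 2.1** (see [25, Lemma 4.1, Eq. (22), Thm. 5.7]) *The matrix $P$ is the orthogonal projector onto $\operatorname{range}(Z)^\perp$, and $p(PA)P=Pp(A)$ for every polynomial $p$. If $A=V\Lambda V^{-1}$ with $\Lambda=\operatorname{diag}\{\lambda_1,\dots,\lambda_N\}$, and $Z$ consists of the eigenvectors with indices in $J$, then*

$$\|r_m^D\|\le\kappa_2(V)\,\min_{\deg p\le m,\;p(0)=1}\;\max_{j\notin J}|p(\lambda_j)|\;\|r_0^D\|.$$

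The factor in [25] is the condition number of a diagonal block of the triangular QR factor of $V$, which is at most $\kappa_2(V)$. The experiments in [25, Sect. 7] show that the best set $J$ depends on the spectrum. We therefore define

$$\rho_k(m)\equiv\min_{|J|\le k}\;\min_{\deg p\le m,\;p(0)=1}\;\max_{j\notin J}|p(\lambda_j)|, \tag{3}$$

with $\rho_k(m)=0$ for $k\ge N$. This quantity is nonincreasing in $k$ and in $m$.

Next, we specify the competitors. A *$T$-query method* receives $b$ and chooses vectors $v_1,\dots,v_T$ in turn, where $v_t$ is a Borel function of $b,Av_1,\dots,Av_{t-1}$. It returns a Borel function $x$ of $b,Av_1,\dots,Av_T$, and it *succeeds* if $\|b-Ax\|\le\varepsilon\|b\|$. These functions are defined everywhere, so the method can also be run on a singular matrix.

**Definition 2.2** *An $(S,T,\varepsilon)$-solver for a class $\mathcal A$ of nonsingular matrices consists of*

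*(a) a random seed $\omega$, independent of $A$ and $b$;*

*(b) a setup map $\sigma(A,\omega)\in\{0,1\}^S$;*

*(c) a $T$-query method for each value of $(\sigma,\omega)$.*

*All maps are jointly measurable. For every $A\in\mathcal A$ and every $b$, the method selected by $(\sigma(A,\omega),\omega)$ must succeed with probability at least $1/2$.*

The smallest classes that we consider are the orbits

$$\mathcal O(A_0)\equiv\{UA_0U^H:\ U\text{ unitary}\}.$$

**Remark 2.3** The setup may read all of $A$, and neither phase is limited in arithmetic or working memory. Hence, Definition 2.2 covers GMRES with any linear, nonlinear, or varying preconditioner that is described by $S$ bits, provided that the products with $A$ inside the preconditioner are counted. A method that relies on a grid or a sparsity pattern, such as multigrid, does not work on a whole orbit. Our lower bounds do not restrict such a method.

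## 3 Deflation without Stored Vectors

In this section, we show that the deflation vectors need not be stored.

Suppose that $Z$ has at most $k$ columns and that $\|p(PA)P\|\le\delta$ for a residual polynomial $p$. By Proposition 2.1, $\|Pp(A)\|\le\delta$, while $(I-P)p(A)$ has rank at most $k$. Therefore,

$$p(A)\text{ has at most }k\text{ singular values larger than }\delta. \tag{4}$$

Write $p(z)=1-zs(z)$, and let the seed be a standard Gaussian matrix $G\in\mathbb C^{N\times k}$. Algorithm 1 stores only a matrix $M\in\mathbb C^{k\times k}$. It is an application of the generalized Nyström approximation [7, 15] to $p(A)$. Deflation with an implicit random basis also appears in [1].

**Algorithm 1: Deflation without stored vectors**

1. Compute $y=p(A)b$ and $x_1=s(A)b$
2. Compute $x_2=p(A)\,GMG^Hy$
3. Return $x=x_1+x_2$

**Theorem 3.1** *Let $p$ be a residual polynomial of degree at most $m$, and let $1\le k\le N$ and $0<\delta\le1\le\vartheta$. Suppose that every $A\in\mathcal A$ satisfies (4), $\|A\|\le1$, $\|A^{-1}\|\le\kappa$, and $\|p(A)\|\le\vartheta$. Then Algorithm 1 gives an $(S,\,2m,\,50\kappa N^4\delta)$-solver for $\mathcal A$ with*

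$$S=O\big(k^2\log(2N\kappa\vartheta/\delta)\big).$$

*Proof.* Steps 1 and 2 take $m$ products each. Split the singular value decomposition of $F\equiv p(A)$ as $F=U_1\Sigma_1W_1^H+E$, where $\Sigma_1$ contains the $r\le k$ singular values larger than $\delta$, and $\|E\|\le\delta$. If $r=0$, take $M=0$. Otherwise, we use only the first $r$ columns of $G$ and pad $M$ with zeros, so we may assume $r=k$.

For a standard Gaussian $\Gamma\in\mathbb C^{k\times k}$, the squared distance of each row to the span of the others is exponentially distributed with mean one. The sum of the reciprocals of these squared distances is $\|\Gamma^{-1}\|_F^2$. Hence, $\|\Gamma^{-1}\|\le\sqrt6\,k$ with probability at least $5/6$. The matrix $G^HU_1$ is standard Gaussian, and $W_1^HAG$ is $(W_1^HAA^HW_1)^{1/2}$ times a standard Gaussian matrix. Together with Markov's inequality for $\|G\|_F^2$, this shows that

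$$\|G\|\le\sqrt6N,\qquad\|(G^HU_1)^{-1}\|\le\sqrt6N,\qquad\|(W_1^HAG)^{-1}\|\le\sqrt6\kappa N$$

with probability at least $1/2$. On this event, set

$$M=(W_1^HAG)^{-1}\Sigma_1^{-1}(G^HU_1)^{-1},\quad X=AG(W_1^HAG)^{-1},\quad Y=(G^HU_1)^{-1}G^H.$$

Since $A$ commutes with $F$, we have $b-Ax=(F-FX\Sigma_1^{-1}YF)b$. From $FX=U_1\Sigma_1+EX$ and $YF=\Sigma_1W_1^H+YE$, we obtain

$$F-FX\Sigma_1^{-1}YF=E-U_1YE-EXW_1^H-EX\Sigma_1^{-1}YE.$$

The norm of this matrix is at most $\delta(1+\|X\|)(1+\|Y\|)\le49\kappa N^4\delta$.

Finally, round the real and imaginary parts of the entries of $M$ to multiples of $\delta/(6N^3\vartheta^2)$. This changes the residual by at most $\delta\|b\|$. Since $\|M\|\le6\kappa N^2/\delta$, the rounded matrix takes the stated number of bits. ∎

## 4 Equivalence of Neighboring Spectra

In this section, we prove an exact linear relation between the behavior of a method on different Hermitian orbits. A *$Q$-query function* $\Phi(A)$ is a bounded real Borel function of $Q$ products $Av_1,\dots,Av_Q$, where each $v_t$ is a Borel function of the earlier products.

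Let $\theta_0,\dots,\theta_N$ be real numbers, not necessarily distinct or nonzero. Let $D_j$ be the $N\times N$ diagonal matrix that contains all of them except $\theta_j$. Let $\mu_j$ be the distribution of $UD_jU^H$, where $U$ is Haar distributed on the unitary group. Fix real numbers $c_0,\dots,c_N$ such that

$$\sum_{j=0}^Nc_j\,q(\theta_j)=0\quad\text{for all polynomials }q\text{ of degree at most }2Q, \tag{5}$$

and consider the signed measure $\nu\equiv\sum_jc_j\mu_j$.

**Lemma 4.1** *If $X$ is Hermitian of rank at most $2Q$, then $\int e^{\mathrm i\operatorname{tr}(XA)}\,d\nu(A)=0$.*

*Proof.* Let $r=\min\{2Q,N\}$, and let $G\in\mathbb C^{N\times r}$ be standard Gaussian. A standard Gaussian vector $g$ satisfies $\mathbb E\,e^{\mathrm ig^HHg}=\det(I-\mathrm iH)^{-1}$ for Hermitian $H$. Since the rows of $G$ are independent, Hermitian $Y_0,Y_1\in\mathbb C^{r\times r}$ satisfy

$$\mathbb E\,e^{\mathrm i\operatorname{tr}(Y_0G^HG)+\mathrm i\operatorname{tr}(Y_1G^HD_jG)}=\frac{\det(I-\mathrm iY_0-\mathrm i\theta_jY_1)}{\prod_{l=0}^N\det(I-\mathrm iY_0-\mathrm i\theta_lY_1)}.$$

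The denominator does not depend on $j$, and the numerator is a polynomial in $\theta_j$ of degree at most $r$. By (5) and the uniqueness of Fourier transforms, the distributions of the pairs $(G^HG,\,G^HD_jG)$, weighted by $c_j$, sum to zero.

Now, $W\equiv G(G^HG)^{-1/2}$ is a uniformly distributed matrix with orthonormal columns, and $W^HD_jW$ is a fixed function of this pair. Hence, for every fixed $E\in\mathbb C^{N\times r}$ with orthonormal columns, the image of $\nu$ under $A\mapsto E^HAE$ is zero. If the range of $E$ contains that of $X$, then $\operatorname{tr}(XA)$ is a function of $E^HAE$. ∎

**Lemma 4.2** *Every $Q$-query function $\Phi$ satisfies $\int\Phi\,d\nu=0$.*

*Proof.* Regard the Hermitian matrices as a real Euclidean space with inner product $\operatorname{tr}(XA)$. Convolve $\nu$ with an isotropic Gaussian of variance $\tau>0$. Since $\nu$ has compact support, the result has a Schwartz density $f_\tau$. By Lemma 4.1, its Fourier transform vanishes on matrices of rank at most $2Q$.

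For any $v_1,\dots,v_Q$, let $\mathcal L$ be the space of Hermitian matrices that annihilate these vectors. A matrix in $\mathcal L^\perp$ has zero compression to $\{v_1,\dots,v_Q\}^\perp$, so its rank is at most $2Q$. The integral of $f_\tau$ over $H+\mathcal L$ is a Schwartz function of $H\in\mathcal L^\perp$, and its Fourier transform is that of $f_\tau$ restricted to $\mathcal L^\perp$. Therefore, $f_\tau$ integrates to zero over every translate of $\mathcal L$.

The matrices that produce given answers to the first $t$ queries form an affine space. We claim that $\Phi f_\tau$ integrates to zero over each such space. For $t=Q$, this holds because $\Phi$ is constant there. For $t<Q$, the vector $v_{t+1}$ is constant on the space, and the spaces of level $t+1$ inside it are the parallel fibers of $A\mapsto Av_{t+1}$. The claim follows by Fubini's theorem and downward induction. For $t=0$, it reads $\int\Phi f_\tau=0$.

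If all maps defining $\Phi$ are continuous, then so is $\Phi$, and we let $\tau\to0$. In general, each defining map is a Borel function of a list of answers, and $|\nu|$ induces a finite measure on those lists. By the theorems of Lusin and Tietze, the map agrees with a continuous one outside a set of measure at most $\eta$. For the final map, the bound can be preserved. By induction over the queries, the resulting continuous $Q$-query function equals $\Phi$ outside a set of $|\nu|$-measure at most $(Q+1)\eta$. Letting $\eta\to0$ completes the proof. ∎

By Lemma 4.2, the vector with entries $\int\Phi\,d\mu_j$ is orthogonal to every $c$ that satisfies (5). Hence, it is the vector of values of a polynomial, and we have the following result.

**Theorem 4.3** *For every $Q$-query function $\Phi$ and all real $\theta_0,\dots,\theta_N$, there is a real polynomial $\pi$ of degree at most $2Q$ such that*

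$$\int\Phi\,d\mu_j=\pi(\theta_j),\qquad j=0,\dots,N.$$

**Remark 4.4** For one product, this is a form of the knot-insertion identity for simplex splines [13]. Expressing success probabilities as polynomials is a standard strategy in query complexity [2]. Spectra with matching moments are used in [5, 8] to obtain approximate indistinguishability in large dimension. We need an exact identity, because the probabilities below are exponentially small.

## 5 Bounds on the Storage of General Solvers

This section contains the lower bounds. Real spectra are treated in Section 5.1 and compared with D-GMRES in Section 5.2. Section 5.3 deals with general diagonalizable matrices.

We first remove the stored bits by considering several right-hand sides. This device comes from the theory of time-memory tradeoffs [11, 24], see in particular [6].

**Lemma 5.1** *Let $A$ be a random member of $\mathcal A$, and let $b_1,\dots,b_\ell$ be standard Gaussian vectors, independent of each other and of $A$. Suppose that every $T$-query method succeeds on all of them with probability at most $\beta$. Then every $(S,T,\varepsilon)$-solver for $\mathcal A$ satisfies $S\ge\log_2(1/\beta)-\ell$.*

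*Proof.* Let $u(A,\omega)$ be the probability that the solver succeeds on a standard Gaussian $b$. Then $\mathbb E\,u\ge1/2$, and so $\mathbb E\,u^\ell\ge2^{-\ell}$. For fixed $\omega$, the solver uses one of $2^S$ methods, and it uses the same one for all $b_i$. A union bound gives $\mathbb E\,u^\ell\le2^S\beta$. ∎

### 5.1 Real Spectra

Let $\Lambda=\operatorname{diag}\{\lambda_1,\dots,\lambda_N\}$ be real and nonsingular. For an index set $J$, let $\Lambda_J$ be obtained by replacing the eigenvalues with indices in $J$ by zero. This is the spectrum of the deflated matrix $PA$.

Fix a $T$-query method and an integer $\ell\ge1$, and set $m\equiv2\ell(T+1)$. Let $\psi(J)$ be the probability that the method succeeds on $\ell$ independent standard Gaussian right-hand sides when $A=U\Lambda_JU^H$ with Haar distributed $U$.

One additional product decides whether a run has succeeded. Thus, for fixed right-hand sides, the indicator of success on all of them is an $\ell(T+1)$-query function. We apply Theorem 4.3 to the list that consists of $\theta_0=0$ and the diagonal entries of $\Lambda_J$. Omitting $\theta_0$ leaves the spectrum $\Lambda_J$, whereas omitting $\lambda_j$ with $j\notin J$ leaves $\Lambda_{J\cup\{j\}}$. After averaging over the right-hand sides, we obtain a polynomial $\pi$ of degree at most $m$ with

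$$\pi(0)=\psi(J),\qquad\pi(\lambda_j)=\psi(J\cup\{j\})\quad\text{for }j\notin J.$$

If $\psi(J)>0$, then $\pi/\pi(0)$ is a residual polynomial, and (3) gives

$$\max_{j\notin J}\psi(J\cup\{j\})\ge\rho_{|J|}(m)\,\psi(J),\qquad|J|<N. \tag{6}$$

This inequality is trivial if $\psi(J)=0$.

On the other hand, let $|J|=n\ge1$. Success requires the component of $b$ in the $n$-dimensional null space of $A$ to have norm at most $\varepsilon\|b\|$. This is impossible for $n=N$. For $n<N$, the squared relative norm of that component has the $\mathrm{Beta}(n,N-n)$ distribution, which is that of the $n$-th smallest of $N-1$ independent uniform variables on $[0,1]$. The probability is therefore at most $\binom{N-1}{n}\varepsilon^{2n}$, so that

$$\psi(J)\le(N\varepsilon^2)^{n\ell}. \tag{7}$$

We start from $J=\emptyset$, apply (6) $n$ times, and then use (7). This yields

$$\psi(\emptyset)\prod_{k=0}^{n-1}\rho_k(m)\le(N\varepsilon^2)^{n\ell}.$$

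Let $n$ be the number of indices $k$ with $\rho_k(m)>(2N\varepsilon^2)^\ell$. If $n\ge1$, then Lemma 5.1 gives

$$S\ge\sum_{k=0}^{n-1}\log_2\frac{\rho_k(m)}{(N\varepsilon^2)^\ell}-\ell\ge\sum_{k=0}^{n-1}\log_2\frac{\rho_k(m)}{(2N\varepsilon^2)^\ell}.$$

If $n=0$, the right-hand side of (2) is zero. We have established the main result.

**Theorem 5.2** *Let $\Lambda$ be any real nonsingular diagonal matrix. Every $(S,T,\varepsilon)$-solver for $\mathcal O(\Lambda)$ satisfies (2) for all integers $\ell\ge1$. In particular, if $\varepsilon\le1/(2N)$, then*

$$S\ge(k+1)\Big(\ell L+\ln\rho_k\big(2\ell(T+1)\big)\Big),\qquad0\le k<N,\quad\ell\ge1. \tag{8}$$

**Remark 5.3** A complex Hermitian matrix acts on $\mathbb R^{2N}$ as a real symmetric matrix with doubled eigenvalues, and this identification preserves products and norms. Hence, the same bounds hold in real arithmetic for the orthogonal orbit of $\operatorname{diag}\{\Lambda,\Lambda\}$.

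### 5.2 Comparison of General Solvers and Deflated GMRES

Theorem 5.2 involves step $2\ell(T+1)$ of D-GMRES. For separated eigenvalues, we can return to step $2T+2$ by taking an approximate $\ell$-th root of the residual polynomial.

**Theorem 5.4** *Suppose that the eigenvalues lie in $[-1,1]$, at distance at least $\gamma>0$ from each other and from zero. Let $\mathcal O(\Lambda)$ have an $(S,T,\varepsilon)$-solver, and set $m=2T+2$. Then one can deflate at most $2\sqrt{Sm}+m$ eigenvectors such that, for every initial residual,*

$$\|r_m^D\|\le64N\gamma^{-4}\varepsilon^2\,\|r_0^D\|.$$

*Proof.* We first show that, for all $k\ge0$ and $\ell\ge1$,

$$\rho_{k+\ell m}(m)\le16\gamma^{-4}\rho_k(\ell m)^{1/\ell}. \tag{9}$$

We may assume $k+\ell m<N$. Let $J$ and $q(z)=\prod_{i=1}^{\ell m}(1-\xi_iz)$ attain $\rho_k(\ell m)$, where some $\xi_i$ may be zero. The points $y_j=1/\lambda_j$ lie in $[-1/\gamma,1/\gamma]$ and are at least $\gamma$ apart. Replacing each $\xi_i$ by the nearest point of this interval does not increase any $|q(\lambda_j)|$. So, assume that $\xi_1\le\dots\le\xi_{\ell m}$ lie in it, and set

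$$p(z)=\prod_{l=1}^m(1-\xi_{l\ell}z).$$

Add to $J$ all indices $j$ with $|y_j-\xi_i|<\gamma/2$ for some $i$. There are at most $\ell m$ of them. For any remaining $j$, the sequence $a_i=\ln|y_j-\xi_i|$ first decreases and then increases, and it lies in $[\ln(\gamma/2),\ln(2/\gamma)]$. Its total variation is thus at most $2\ln(4/\gamma^2)$. Split it into $m$ consecutive blocks of length $\ell$. The last entry of a block exceeds the mean of the block by at most the variation within the block. Hence,

$$\ln|p(\lambda_j)|-\frac1\ell\ln|q(\lambda_j)|=\sum_{l=1}^ma_{l\ell}-\frac1\ell\sum_{i=1}^{\ell m}a_i\le2\ln(4/\gamma^2),$$

which proves (9).

Now take $k=\lfloor\sqrt{Sm}\rfloor$ and $\ell=\lfloor\sqrt{S/m}\rfloor+1$. Since $(k+1)\ell\ge S$, inequality (2) implies $\rho_k(\ell m)^{1/\ell}\le4N\varepsilon^2$. Moreover, $k+\ell m\le2\sqrt{Sm}+m$. The theorem follows from (9) and Proposition 2.1. ∎

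Thus, when $\varepsilon$ is small relative to the prefactor, D-GMRES gains about twice as many digits as the given solver in about twice as many steps.

### 5.3 Generalization to Complex Spectra

Theorem 4.3 requires real eigenvalues. A different argument gives a comparison for every diagonalizable matrix, without any separation, but with more deflation vectors. Its first step is related to the reductions to block Krylov methods in [5, 8].

**Theorem 5.5** *Let $A_0=V\Lambda V^{-1}$ be nonsingular, with arbitrary complex eigenvalues. Let $\mathcal O(A_0)$ have an $(S,T,\varepsilon)$-solver, and set $m=T+1$. Then, for some $k\le3m\sqrt S+4m^2$,*

$$\rho_k(m)\le2(N+1)^2\kappa_2(V)\,\varepsilon. \tag{10}$$

*Consequently, D-GMRES with at most $k$ suitable eigenvectors satisfies $\|r_m^D\|\le2(N+1)^2\kappa_2(V)^2\varepsilon\,\|r_0^D\|$.*

*Proof.* Set $\ell=\lfloor\sqrt{S/2}/m\rfloor+1$, $n=2\ell m^2$, and $k=2n$. This $k$ obeys the stated bound. Suppose that (10) fails, so that in particular $N\ge2n+1$. We run a fixed $T$-query method on $\ell$ standard Gaussian right-hand sides in turn, with $A=UA_0U^H$ and Haar distributed $U$. We claim that each run succeeds with probability at most $4^{-n}$, conditionally on the earlier runs. Lemma 5.1 then gives $S\ge(2n-1)\ell\ge2\ell^2m^2>S$, a contradiction.

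*Step 1: the form of the residual.* We reveal $U$ gradually on a subspace $\mathcal X$. By invariance, the conditional distribution of $U$ remains uniform among the unitary matrices with the revealed action. Revealing $Uy$ for a known $y$ adds $y$ to $\mathcal X$. Revealing $U^Hv$ for a known $v\notin U\mathcal X$ adds a uniformly distributed direction of $\mathcal X^\perp$. We generate this direction by projecting a new standard Gaussian vector $g$, so that $\mathcal X$ becomes $\mathcal X+\operatorname{span}\{g\}$.

At the start of a run, draw independent standard Gaussian vectors $h,g_1,\dots,g_m$, and reveal $b=Uh$. This $b$ has the required distribution. For each product, reveal $U^Hv$ and then $U(A_0U^Hv)$. At the end, reveal $U^Hx$. A run increases $\dim\mathcal X$ by at most $2m$.

Let $\mathcal X_0$ be the revealed space before the run. By induction over the products, $U^Hx$ lies in the span of the vectors $A_0^iw$ with $0\le i\le T$ and $w\in\mathcal X_0\cup\{h,g_1,\dots,g_m\}$. Therefore,

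$$U^H(b-Ax)\in h+\operatorname{span}\{A_0h,\dots,A_0^mh\}+\mathcal Y,$$

where $\mathcal Y$ is independent of $h$ and $\dim\mathcal Y\le m(\dim\mathcal X_0+m)\le n-m$. We condition on the earlier runs and on $g_1,\dots,g_m$, which fixes $\mathcal Y$.

*Step 2: reduction to finitely many polynomials.* Scale $V$ so that $\|V\|=1$. Then $a\equiv V^{-1}h$ is Gaussian with covariance at least $I$. Let $Y$ be a basis matrix of $V^{-1}\mathcal Y$, and set

$$H=[\Lambda a,\dots,\Lambda^ma,\,Y].$$

This matrix has at most $n$ columns, and its $j$-th row depends only on $a_j$. If the run succeeds and $\|h\|^2\le4N$, then $\|a-Hc\|_\infty\le\delta\equiv2\sqrt N\kappa_2(V)\varepsilon$ for some $c$.

Choose a set $\mathcal C$ of columns that form a basis of the range of $H$. Next, choose a set $\mathcal R$ of equally many rows that maximizes $|\det H_{\mathcal R,\mathcal C}|$. By Cramer's rule, the entries of $H_{:,\mathcal C}H_{\mathcal R,\mathcal C}^{-1}$ have modulus at most one, cf. [10]. The map $y\mapsto H_{:,\mathcal C}H_{\mathcal R,\mathcal C}^{-1}y_{\mathcal R}$ fixes $Hc$, and hence

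$$\|a-H_{:,\mathcal C}H_{\mathcal R,\mathcal C}^{-1}a_{\mathcal R}\|_\infty\le(n+1)\delta. \tag{11}$$

There are at most $\sum_r\binom nrN^r=(N+1)^n$ possible pairs $(\mathcal R,\mathcal C)$.

*Step 3: the probability of (11).* Fix a pair, and condition on a value of $a_{\mathcal R}$ for which $H_{\mathcal R,\mathcal C}$ is invertible. The $j$-th entry of the vector in (11) is then $p(\lambda_j)a_j-y_j$, for a fixed vector $y$ and a fixed residual polynomial $p$ of degree at most $m$. By (3), at least $k+1$ indices satisfy $|p(\lambda_j)|\ge\rho_k(m)$. Choose $n+1$ of them outside $\mathcal R$.

The conditional covariance of the corresponding $a_j$ is at least $I$, since Schur complements and principal submatrices preserve this bound. Their joint density is thus at most that of a standard Gaussian vector at the origin. As (10) fails and $n+1\le(N+1)/2$, the conditional probability of (11) is at most

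$$\left(\frac{(n+1)\delta}{\rho_k(m)}\right)^{2(n+1)}\le\big(4(N+1)\big)^{-(n+1)}.$$

Summing over the pairs gives at most $4^{-n-1}$. Finally, $\mathbb E\,e^{\|h\|^2/2}=2^N$, so $\|h\|^2>4N$ has probability at most $3^{-N}\le4^{-n}/3$. The two bounds add up to less than $4^{-n}$, which proves the claim. ∎

**Remark 5.6** Some assumption on the eigenvectors is necessary. Let $A_0=(I+W)/2$, where $We_1=0$ and $We_{j+1}=w_je_j$. Take the last three weights equal to one and the others equal to $\delta\in(0,1/2]$. Then $\|A_0\|\le1$ and $\|A_0^{-1}\|\le10$. Theorem 3.1 with $p(z)=1-2z$ and $k=3$ gives a solver for $\mathcal O(A_0)$ with two products, tolerance $500N^4\delta$, and $O(\log(N/\delta))$ bits.

However, the only invariant subspaces of $A_0$ are the spaces $\operatorname{span}\{e_1,\dots,e_k\}$. If $k\le N-4$ and $p(z)=\sum_{i=0}^3c_i(2z-1)^i$ is a residual polynomial, then $\|Pp(A_0)e_N\|^2=\sum_i|c_i|^2\ge1/4$. Hence, three steps of D-GMRES reduce this residual by at most a factor two, unless almost the whole space is deflated.

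## 6 Matching Bounds for Model Spectra

We now show that Theorem 5.2 is sharp up to constants in two standard situations. Both proofs use an elementary interpolation estimate.

**Lemma 6.1** *Let $x_1<\dots<x_r$ be at least $h$ apart, and let all of them lie within distance $\beta rh$ of $x_0$. A polynomial of degree less than $r$ that is bounded by $\eta$ at these points is bounded by $(2\beta e)^r\eta/(2\beta)$ at $x_0$.*

*Proof.* The $i$-th Lagrange polynomial is at most $(\beta r)^{r-1}/((i-1)!\,(r-i)!)$ in modulus at $x_0$. These bounds sum to $(2\beta)^{r-1}r^r/r!$, and $r^r/r!\le e^r$. ∎

### 6.1 Spectra of Elliptic Type

Fix $d\ge1$ and $0<c_0\le1$. Let $\mathcal W$ be the class of Hermitian matrices whose increasingly ordered eigenvalues satisfy the Weyl bound

$$\underline\lambda_j\equiv c_0(j/N)^{2/d}\le\lambda_j\le1,\qquad j=1,\dots,N.$$

For suitable $c_0$, it contains the scaled finite-difference Dirichlet Laplacian on a $d$-dimensional cube. By Proposition 2.1 and the Chebyshev bound, D-GMRES with the $k$ smallest eigenvalues deflated needs $O((N/k)^{1/d}L)$ steps on $\mathcal W$.

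The class also contains the orbit of the spectrum

$$\lambda_j=\sin^2\varphi_j,\qquad\varphi_j\equiv\frac\pi2(j/N)^{1/d}. \tag{12}$$

**Lemma 6.2** *For the spectrum (12), let $k\ge1$, $\varphi_k\le\pi/10$, and $m\le k/(55\varphi_k)$. Then $\rho_k(m)\ge e^{-4k}$.*

*Proof.* Let $J$ and $q$ attain $\eta=\rho_k(m)$. We may take $q$ real. The function $f(\varphi)=q(\sin^2\varphi)$ is a trigonometric polynomial of degree at most $2m$. Its maximum modulus $\|f\|_\infty\ge f(0)=1$ is attained at some $\varphi^*\in[0,\pi/2]$.

Put $h=\varphi_k/k$. By concavity, $\varphi_{j+1}-\varphi_j\le h$ for $j\ge k$. Choose an interval of length $4kh$ inside $[\varphi_k,\pi/2]$ whose points are all within $5kh$ of $\varphi^*$. Divide it into closed cells of length $h$, and select one $\varphi_j$ from every second cell. This gives $2k$ points that are at least $h$ apart, and at least $k$ of them have $j\notin J$.

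Interpolate $f$ at $k$ such points by an algebraic polynomial. Lemma 6.1, the remainder formula, and Bernstein's inequality $\|f^{(k)}\|_\infty\le(2m)^k\|f\|_\infty$ give

$$\|f\|_\infty\le\frac{(10e)^k}{10}\eta+\frac{(2m)^k(5kh)^k}{k!}\|f\|_\infty.$$

The last coefficient is at most $(10e\,mh)^k\le1/2$. Hence, $\eta\ge5(10e)^{-k}\ge e^{-4k}$. ∎

The bit count of Theorem 3.1 contains a logarithm. On $\mathcal W$, it can be removed by storing a preconditioner of constant accuracy, selected from a random codebook as in rate-distortion theory.

**Lemma 6.3** *Let $1\le k\le N$ and $\varepsilon\le1/(2N)$. Then $\mathcal W$ has an $(S,T,\varepsilon)$-solver with $S=O(k^2)$ and $T=O((N/k)^{1/d}L)$. The constants depend only on $d$ and $c_0$.*

*Proof.* Let $n=\lceil2\underline\lambda_k^{-1/2}\rceil$ and $\alpha=\lceil3d\rceil$. Define a residual polynomial of degree $\alpha(n-1)$ by

$$p(\sin^2\varphi)=\left(\frac{\sin n\varphi}{n\sin\varphi}\right)^{2\alpha}.$$

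On $(0,1]$, it satisfies

$$0\le p(\lambda)\le\min\{1,(\underline\lambda_k/(4\lambda))^\alpha\}. \tag{13}$$

With $s(z)=(1-p(z)^2)/z$ and $Y\in\mathbb C^{N\times k}$, consider the preconditioner

$$M=s(A)+p(A)YY^Hp(A).$$

*Step 1: a sufficient condition on $Y$.* We work in an orthonormal eigenbasis of $A$. Set $D=A^{1/2}p(A)$ and $J=\{j:p(\lambda_j)\ge1/2\}$. By (13), $J\subseteq\{1,\dots,k\}$. Let $E\in\mathbb C^{N\times k}$ have $j$-th column $e_j$ for $j\in J$, and zero otherwise. Call $Y$ *good* if $\|DY-E\|\le1/2$.

For good $Y$, the matrix

$$A^{1/2}MA^{1/2}=I-p(A)^2+(DY)(DY)^H$$

has norm at most $13/4$. If the coordinates in $J$ of a unit vector have norm $t$, its Rayleigh quotient is at least

$$\tfrac34(1-t^2)+\max\{t-\tfrac12,0\}^2\ge\tfrac14.$$

Thus, the iteration $x\leftarrow x+\frac14M(b-Ax)$ contracts the $A$-norm of the error by a factor of at most $15/16$. Since $\kappa_2(A)\le N^2/c_0$ and $N\le1/\varepsilon$, it succeeds in $O(L)$ steps from $x=0$. Each step takes $O((N/k)^{1/d})$ products.

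*Step 2: the probability of a good $Y$.* Let $Y$ have independent centered complex Gaussian entries, of variance $1/(k\underline\lambda_j)$ in column $j$. This distribution is the same in every orthonormal basis and does not depend on $A$. Let $Y_0$ have $j$-th column $e_j/D_{jj}$ for $j\in J$, and zero otherwise, so that $DY_0=E$.

The set $\{Y:\|DY\|\le1/2\}$ is symmetric. Translating the Gaussian density by $Y_0$ and averaging over $\pm Y$ gives

$$\Pr(Y\text{ is good})\ge\exp\Big(-\sum_{j\in J}\frac{k\underline\lambda_j}{D_{jj}^2}\Big)\Pr(\|DY\|\le\tfrac12)\ge e^{-4k^2}\Pr(\|DY\|\le\tfrac12).$$

Put $w_i=\min\{1,(k/i)^2\}$. By (13),

$$D_{ii}^2\le\underline\lambda_k\min\{1,(\underline\lambda_k/\underline\lambda_i)^{2\alpha-1}\}\le\underline\lambda_kw_i^5.$$

Hence, $(DY)_{ij}$ has variance $v_{ij}\le k^{-1}(k/j)^2w_i^5$. For a constant $c>0$, let $\mathcal E$ be the event that $|(DY)_{ij}|^2\le cw_i/k$ for all $i,j$. The inequalities $1-e^{-u}\ge u/(1+u)$ and $\ln(1+u)\le4u^{1/4}$ yield

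$$-\ln\Pr(\mathcal E)\le\sum_{i,j}\ln\Big(1+\frac{kv_{ij}}{cw_i}\Big)\le4c^{-1/4}\sum_{j=1}^k(k/j)^{1/2}\sum_{i=1}^Nw_i\le16c^{-1/4}k^2.$$

Conditionally on $\mathcal E$, the entries of $DY$ remain independent and centered. A $k\times k$ matrix with independent centered entries of modulus at most one has expected squared norm at most $C_1k$, for an absolute constant $C_1$. This follows from [23, Thm. 4.4.5], applied to the real and imaginary parts. Splitting $DY$ into blocks of $k$ rows, we obtain

$$\mathbb E\big(\|DY\|^2\mid\mathcal E\big)\le C_1c\Big(1+\sum_{l\ge1}l^{-2}\Big)\le3C_1c.$$

For $c=1/(24C_1)$, Markov's inequality gives $\Pr(\|DY\|\le1/2\mid\mathcal E)\ge1/2$. Therefore, $Y$ is good with probability at least $2^{-C_2k^2}$, for an absolute integer $C_2$.

*Step 3: the solver.* Let the seed consist of $2^{C_2k^2}$ independent copies of $Y$. With probability at least $1-1/e$, one of them is good. The setup stores its index. ∎

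These two lemmas determine the optimal number of products.

**Theorem 6.4** *There is a constant $C$, depending only on $d$ and $c_0$, with the following property. If $\varepsilon\le1/(2N)$ and $CL^2\le S\le N^2/C$, then the least $T$ for which $\mathcal W$ has an $(S,T,\varepsilon)$-solver satisfies*

$$\frac1C\Big(\frac N{\sqrt S}\Big)^{1/d}L\;\le\;T\;\le\;C\Big(\frac N{\sqrt S}\Big)^{1/d}L.$$

*The lower bound already holds for the single orbit with spectrum (12).*

*Proof.* The upper bound is Lemma 6.3 with $k=\lfloor\sqrt{S/C_2}\rfloor$.

For the lower bound, take $k=\lceil\sqrt S\rceil\ge L$ and $\ell=\lceil5k/L\rceil\le6k/L$. For large $C$, we have $\varphi_k\le\pi/10$. If $2\ell(T+1)\le k/(55\varphi_k)$, then (8) and Lemma 6.2 give $S\ge(k+1)k>S$, which is impossible. Hence, $T+1>L/(660\varphi_k)$. For large $C$, the right-hand side is at least two, so that $T\ge L/(1320\varphi_k)$. ∎

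For example, take $S=N$, which is less than the storage of one vector. Within the range of the theorem, the optimal number of products is then $\Theta(N^{1/(2d)}L)$, whereas the undeflated Chebyshev bound is $O(N^{1/d}L)$. The setup in Lemma 6.3 is an exhaustive search and serves only to establish sharpness. The setup of Algorithm 1 uses standard matrix factorizations.

### 6.2 Clusters with Outliers

Finally, we consider the situation that motivates deflation in [25], restricted to real and possibly indefinite spectra.

**Assumption 6.5** *The set $K\subset[-1,1]\setminus\{0\}$ is a finite union of closed intervals of positive length, $a\equiv\operatorname{dist}(0,K)$, and $\varepsilon\le\min\{a,(3N)^{-4}\}$. For $1\le k\le N$, the class $\mathcal A$ consists of the Hermitian matrices with at most $k$ eigenvalues outside $K$, all of which satisfy $\varepsilon a\le|\lambda|\le a/2$.*

Let $g$ be the value at the origin of the Green function $g_K$ of the complement of $K$ with pole at infinity. The Bernstein–Walsh inequality states that $|q(z)|\le e^{mg_K(z)}\max_K|q|$ if $\deg q\le m$. Harnack's inequality on the disc $|z|<a$ gives $g_K(z)\le3g$ for $|z|\le a/2$. Both can be found in [18]. Together they yield

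$$\max_{|z|\le a/2}|q(z)|\le e^{3mg}\max_K|q|. \tag{14}$$

**Theorem 6.6** *Under Assumption 6.5, the following statements hold.*

*(a) If a residual polynomial of degree at most $m$ is bounded by $\varepsilon^4$ on $K$, then $\mathcal A$ has an $(S,2m,\varepsilon)$-solver with $S=O(k^2(L+mg))$.*

*(b) Let $1\le\tau\le\min\{k,L\}/600$ and $N\ge2k+k^2L/g$. Every $(S,T,\varepsilon)$-solver for $\mathcal A$ with $T+1\le\tau L/g$ has $S\ge k^2L/(192\tau)$.*

*Proof.* Part (a) is Theorem 3.1 with $\delta=\varepsilon^4$, $\kappa=\varepsilon^{-2}$, and $\vartheta=e^{3mg}$, by (14).

For Part (b), set $m=\lfloor kL/(12g)\rfloor$. Choose $m+1$ points of $K$ that maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials are bounded by one on $K$. Let the spectrum consist of these points, each repeated at least $k$ times, and the outliers $\varepsilon aj$ for $j=1,\dots,k$. This is possible because $N\ge k(m+2)$.

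Let $q$ attain $\eta=\rho_{\lfloor k/2\rfloor}(m)$. Every chosen point of $K$ has an undeflated copy, so $\max_K|q|\le(m+1)\eta\le N\eta$. Interpolate $q$ at $r=\lceil k/2\rceil$ undeflated outliers. Lemma 6.1 with $\beta=2$, Hermite's remainder formula on $|z|=a/2$, and (14) give

$$1=q(0)\le\tfrac14(4e)^r\eta+N\eta\,e^{3mg}(4\varepsilon k)^r.$$

Since $4\varepsilon k\le\varepsilon^{1/2}$ and $3mg\le rL/2$, the last term is at most $N\eta$. Hence,

$$\ln\eta\ge-3k-\ln N\ge-3k-L/4.$$

Take $\ell=\lfloor k/(24\tau)\rfloor\ge k/(48\tau)$. Then $2\ell(T+1)\le m$, and both $3k$ and $L/4$ are at most $\ell L/4$. By (8),

$$S\ge\frac k2\cdot\frac{\ell L}2\ge\frac{k^2L}{192\tau}.\qquad∎$$

For $K=[a,1]$ or $K=[-1,-a]\cup[a,1]$ with $a\le1/2$, Chebyshev polynomials give $m=O(L/g)$ in Part (a). This is also the iteration bound of D-GMRES. Fix a sufficiently large absolute constant $\tau$, and let $k$, $L$, and $N$ satisfy the conditions of the theorem. Then $\Theta(k^2L)$ bits are necessary and sufficient to solve with $T+1\le\tau L/g$, uniformly in $a$.

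## 7 Conclusions

We have compared invariant-subspace deflation with all solvers that store a given number of bits and work on a whole unitary orbit. For every Hermitian spectrum, the residual bounds of D-GMRES give an explicit lower bound on the storage of such a solver. For separated real eigenvalues, $O(\sqrt{ST}+T)$ deflation vectors match its convergence rate, up to the prefactor in Theorem 5.4. For any diagonalizable matrix, $O((T+1)\sqrt S+(T+1)^2)$ vectors suffice, up to the prefactor in Theorem 5.5, while no such comparison holds for general defective matrices. For the model spectra and parameter ranges of Section 6, the lower bound is attained up to constants.

Two gaps remain. We have not determined the optimal storage for every real spectrum: if $k\gg T$ deflation vectors are needed, Theorem 5.4 forces only about $k^2/T$ bits, whereas Algorithm 1 stores $k^2$ numbers. For complex spectra, our general bound loses a further factor $T$, and a counterpart of Theorem 4.3 would be of interest. In addition, all products were assumed to be exact, and the behavior of Algorithm 1 in finite precision has not been analyzed.
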